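\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fc}{\mathfrak c}

\begin{document}
\title{Eigenvector overlaps under Gaussian free addition:\\ bounded errors and Gaussian fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add a matrix of the Gaussian orthogonal ensemble to an arbitrary real symmetric $N\times N$ matrix $A$, and sum the squared overlaps between the first $p$ new eigenvectors and the first $q$ old ones. This random sum differs from the formula of Allez and Bouchaud, evaluated at the spectral measure of $A$, by a quantity whose moments are bounded independently of $N$, $A$, $p$, $q$ and the variance $t$ of the noise. When an explicit parameter is small (it has order $1/(Nt)$ in a regular bulk), the difference is close to a Gaussian variable whose mean and variance we compute. If $t$ is fixed and the spectral measure of $A$ converges weakly, the difference converges to a continuous Gaussian field, locally uniformly in the bulk. We also show that, under its original hypothesis, the theorem of Allez and Bouchaud holds with the optimal error $O(1/N)$, uniformly in all parameters.
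\end{abstract}

\section{Introduction}

When a symmetric Brownian motion $H(t)$ is added to a matrix $A$, the eigenvalues follow the diffusion discovered by Dyson \cite{dyson}, and their density in large dimension is a free convolution \cite{pastur,biane}. Allez and Bouchaud \cite{AB}, adapting an idea of Ledoit and P\'ech\'e \cite{LP}, found the corresponding law for the eigenvectors. Their main theorem gives the pointwise limit of the bivariate distribution function of the mean squared overlaps between old and new eigenvectors. It assumes that $t$ is fixed and that the spectrum of $A$ is regular, and it gives no rate.

In this paper we study the next order. We do not average over the noise and we do not divide by $N$, so that the cumulated overlaps are typically of order $N$. We prove that the formula of \cite{AB} predicts them up to an error of order one, for every $A$, every $t>0$ and at every place in the spectrum. In the bulk we identify the law of this error.

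Much has been learned since \cite{AB} about individual eigenvectors. Finitely many bulk overlaps are asymptotically Gaussian when $A$ is regular \cite{benigni,MY}. In the bulk, the quadratic form $\langle\psi|B|\psi\rangle$ of an eigenvector has Gaussian fluctuations of size $N^{-1/2}$ \cite{CEHK}, and its size at edges and cusps was found in \cite{EHR}. For general $A$, the strongest estimates we know are those of Cipolloni, Erd\H os and Henheik \cite{CEH}, who only ask that $\|A\|/\sqrt t$ grow polynomially. Their averaged local law loses a factor $N^\epsilon$. For cumulated overlaps it therefore yields at best an error $N^\epsilon$, which gives neither tightness nor a limit law. Most of these works allow non-Gaussian noise, which we do not treat.

The closest result on fluctuations concerns $A=0$. There the eigenvectors are Haar distributed, and Donati-Martin and Rouault \cite{DR} proved that the cumulated overlaps, once centred, converge to a bivariate Brownian bridge. Benaych-Georges \cite{BG} studied the extension to undeformed Wigner matrices under moment conditions. For $A\ne0$, second order freeness \cite{MS,redelmeier} describes traces of polynomials in $A$ and $H(t)$, but not of spectral projections. As for rates, the mean eigenvalue distribution of a Wigner matrix converges at speed $1/N$ \cite{GT}, and the speed $N^{-1+\epsilon}$ is known in the bulk for the eigenvalues of free sums \cite{BES}.

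Section \ref{def} fixes the notations, and Section \ref{results} states and discusses the results. Section \ref{sub} contains deterministic estimates valid for all initial measures. In Section \ref{dyn} we follow the resolvent in time. The main Theorem \ref{main} and Theorem \ref{mean} are proved in Section \ref{proof}. Section \ref{limit} constructs the limiting field and examines particular cases, and Section \ref{stab} returns to the stability of eigenspaces.

\section{Definitions and main notations}\label{def}

Let $A$ be a deterministic real symmetric $N\times N$ matrix, with eigenvalues $a_1\le\dots\le a_N$, orthonormal eigenvectors $\phi_j$ and spectral measure $\mu_A=\frac1N\sum_j\delta_{a_j}$. Let $H$ be the symmetric Brownian motion with $H(0)=0$ and
\[
d[H_{ij},H_{kl}]=N^{-1}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})\,dt .
\]
For $t>0$, the matrix $M(t)=A+H(t)$ has eigenvalues $\lambda_1<\dots<\lambda_N$ and unit eigenvectors $\psi_i$. We use the projections
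\[
P_q=\sum_{j\le q}|\phi_j\rangle\langle\phi_j|,\qquad Q_p=\sum_{i\le p}|\psi_i\rangle\langle\psi_i|,\qquad \Pi_\lambda=\sum_{\lambda_i\le\lambda}|\psi_i\rangle\langle\psi_i| .
\]
We write $\av B=N^{-1}\Tr B$, $\|B\|$ for the operator norm, $\HH$ for the upper half plane, and $d_K$ for the uniform distance between distribution functions. Unless stated otherwise, $c$ and $C$ are positive absolute constants. The notation $Y=O_k(x)$ means that $\|Y\|_k:=(\E|Y|^k)^{1/k}\le C_kx$ for every $k\ge2$, where $C_k$ depends on $k$ \emph{only}.

\begin{proposition}[Biane, \cite{biane}]\label{biane}
Let $\mu$ be a probability measure on $\R$, let $m(w)=\int(a-w)^{-1}\mu(da)$, and let $t>0$. For $z\in\HH$, the equation $w-tm(w)=z$ has a unique solution $w=\omega(z)$ in $\HH$. The map $\omega$ is analytic and extends continuously to $\R$. The function $m\circ\omega$ is the Stieltjes transform of the free convolution $\mu_t$ of $\mu$ with the semicircle law of variance $t$, and $\mu_t$ has the density $\rho_t=\Im\omega/(\pi t)$.
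\end{proposition}

We put $\omega(\bar z)=\overline{\omega(z)}$ for $z\in\HH$. For a bounded real function $f$, the function $\int f(a)(a-\omega(z))^{-1}\mu(da)$ is the Stieltjes transform of a measure with mass $\int f\,d\mu$ and density
\begin{equation}\label{density}
\rho_t(x)\int\frac{t\,f(a)}{|a-\omega(x)|^2}\,\mu(da).
\end{equation}
Indeed, if $0\le f\le1$, then $f$ and $1-f$ give the transforms of two positive measures with sum $\mu_t$, whose densities can be read from the boundary values on $\{\rho_t>0\}$. We shall use the following form of the inversion formula. If $\nu$ is a finite signed measure with no atom at $\lambda$, then
\begin{equation}\label{inversion}
\nu(-\infty,\lambda]=\frac{\nu(\R)}2-\frac1\pi\int_0^\infty\Re\int\frac{\nu(dx)}{x-\lambda-i\eta}\,d\eta ,
\end{equation}
the outer integral being improper. Define
\begin{align*}
\Phi_N(\lambda,\alpha)&=\frac1N\,\E\sum_{i,j}\langle\psi_i|\phi_j\rangle^2\,\ind_{\{\lambda_i\le\lambda\}}\ind_{\{a_j\le\alpha\}},\\
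\Phi^\mu(\lambda,\alpha)&=\int_{-\infty}^\lambda\rho_t(x)\,dx\int_{(-\infty,\alpha]}\frac{t\,\mu(da)}{|a-\omega(x)|^2}.
\end{align*}
The main theorem of \cite{AB} says that $\Phi_N\to\Phi^{\mu_0}$ pointwise for fixed $t$, under the assumption below. (As in the proof given there, the expectation includes the indicator.) Our theorems do not require this assumption.

\begin{hypothesis}\label{hyp}
The measure $\mu_0$ has a continuous density $\rho_0$ and a continuous, strictly increasing quantile function $a$, and $a_j=a(\frac j{N+1})$. In particular $d_K(\mu_A,\mu_0)\le1/N$.
\end{hypothesis}

Unless another measure is specified, $\omega$, $\mu_t$ and $\rho_t$ are those of $\mu=\mu_A$. We set
\[
g(z)=(A-\omega(z))^{-1},\qquad F_\lambda=\int_{-\infty}^\lambda t\,|g(x)|^2\rho_t(x)\,dx .
\]
The equation for $\omega$ gives $t\av{|g|^2}\le1$, so $g$ extends continuously from $\HH$ to $\R$. By \eqref{density}, $g(z)=\int(x-z)^{-1}dF_x$ and $F_\infty=I$. For $1\le p<N$, let $\gamma_p$ be any point with $\mu_t(-\infty,\gamma_p]=p/N$, so that $\Tr F_{\gamma_p}=p$.

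\section{Eigenvector dynamics beyond the leading order}\label{results}

For a deterministic real symmetric matrix $B$, we study
\[
T_p(B)=\Tr\,(Q_p-F_{\gamma_p})B .
\]
The main example is
\begin{equation}\label{Tpq}
T_p(P_q)=\sum_{i\le p}\sum_{j\le q}\langle\psi_i|\phi_j\rangle^2-\sum_{j\le q}\int_{-\infty}^{\gamma_p}\frac{t\,\rho_t(x)\,dx}{|a_j-\omega(x)|^2}.
\end{equation}
The last sum equals $N\Phi^{\mu_A}(\gamma_p,a_q)$ whenever $a_q<a_{q+1}$.

We first define the mean and the covariance that will appear. Indices $1,2$ denote evaluation at two non-real points $z_1,z_2$. Let
\[
b(z)=\omega'\av{g^2B},\qquad \hat B(z)=B+t\,b(z)I,\qquad \Delta(z_1,z_2)=1-t\av{g_1g_2},
\]
and
\begin{align}
\cE^B(z)&=t\,\omega'\av{g^3\hat B},\label{defE}\\
\Sigma^{B,B'}(z_1,z_2)&=\frac{2t\,\av{g_1g_2\hat B_1\,g_1g_2\hat B'_2}}{\Delta(z_1,z_2)}+\frac{2t^2\av{g_1^2g_2\hat B_1}\av{g_1g_2^2\hat B'_2}}{\Delta(z_1,z_2)^2}.\label{defS}
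\end{align}
For $B=B'=I$ these are the usual bias and covariance of linear eigenvalue statistics, see \cite{JL}.

We say that $B$ is \emph{centred at} $\lambda\in\R$ if $\av{|g(\lambda)|^2B}=0$. Let $B^{(p)}$ be the matrix centred at $\gamma_p$ which differs from $B$ by a multiple of $I$. Then $\|B^{(p)}\|\le2\|B\|$ and $T_p(B^{(p)})=T_p(B)$. When $\rho_t(\gamma_p)$ and $\rho_t(\gamma_{p'})$ are positive, put
\begin{equation}\label{defmc}
\begin{aligned}
\fm_p(B)&=-\frac1{2\pi}\int_\R\cE^{B^{(p)}}(\gamma_p+i\eta)\,d\eta,\\
\fc_{p,p'}(B,B')&=\frac1{4\pi^2}\iint_{\R^2}\Sigma^{B^{(p)},B'^{(p')}}(\gamma_p+i\eta,\gamma_{p'}+i\eta')\,d\eta\,d\eta' .
\end{aligned}
\end{equation}
Finally, our small parameter is
\[
\vartheta(\lambda)=\frac{|\omega'(\lambda)|}{Nt\,\rho_t(\lambda)^2},\qquad\text{with }\vartheta(\lambda)=\infty\text{ if }\rho_t(\lambda)=0 .
\]

\begin{theorem}\label{main}
For each $k\ge2$ there is a constant $C_k$, depending only on $k$, such that the following holds for every $N\ge2$, every real symmetric $A$ and every $t>0$.
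\begin{enumerate}
\item[(a)] For $1\le p<N$ and every real symmetric $B$ with $\|B\|\le1$,
\[
\|T_p(B)\|_k\le C_k .
\]
\item[(b)] Let $p_1,\dots,p_L$ satisfy $\rho_t(\gamma_{p_j})>0$, and let $B_1,\dots,B_L$ be real symmetric with $\|B_j\|\le1$. The corresponding integrals \eqref{defmc} converge absolutely, and their values are bounded by an absolute constant. On an extension of the probability space there is a Gaussian variable $\mathcal G$, with mean $\sum_j\fm_{p_j}(B_j)$ and variance $\sum_{j,l}\fc_{p_j,p_l}(B_j,B_l)$, such that
\[
\Big\|\sum_{j=1}^LT_{p_j}(B_j)-\mathcal G\Big\|_k\le C_k\,L\,\max_j\vartheta(\gamma_{p_j})^{1/20}.
\]
\end{enumerate}
\end{theorem}

Part (a) covers at once the perturbative, semi-perturbative and non-perturbative regimes of \cite{AB}. It allows multiple eigenvalues, outliers, edges and cusps, and it needs no bound on $\|A\|$. Its order cannot be improved, since the variance in (b) does not vanish in general (Section \ref{limit}).

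It matters that the eigenvectors are selected by their rank. If $Q_p$ is replaced by $\Pi_{\gamma_p}$, then (a) fails already for $B=I$. In that case \eqref{count} below gives a variance equivalent to $\pi^{-2}\log(1/\vartheta)$ as $\vartheta\to0$.

Since $T_p$ is linear, part (b) is a multivariate central limit theorem whenever $\vartheta\to0$. In the bulk, $\vartheta$ has order $1/N$ for fixed $t$, and order $1/(Nt)$ in the semi-perturbative regime; precise statements are given in Section \ref{limit}. Where $\vartheta$ is not small, (b) adds nothing to (a).

The proof also gives the speed of convergence in the theorem of \cite{AB}.

\begin{theorem}\label{mean}
For all $N,A,t$ and $\lambda$, the trace norm of $\E\,\Pi_\lambda-F_\lambda$ is at most $C$. For every probability measure $\mu$,
\[
\sup_{t>0}\ \sup_{\lambda,\alpha}\,|\Phi_N(\lambda,\alpha)-\Phi^\mu(\lambda,\alpha)|\le C\Big(\frac1N+d_K(\mu_A,\mu)\Big).
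\]
\end{theorem}

Under Hypothesis \ref{hyp} the error is thus at most $C/N$. This is optimal, because $\Phi_N(+\infty,\cdot)$ has jumps of size $1/N$ while $\Phi^{\mu_0}(+\infty,\cdot)$ is continuous.

For the last statement, fix $t$ and suppose that $\mu_A$ converges weakly to a probability measure $\mu$. Let $\mathcal U$ be the image of $\{\rho_t>0\}$ under the distribution function of $\mu_t$, both taken for the limit $\mu$. This is an open subset of $(0,1)$ of full measure. For $u\in\mathcal U$, let $\gamma(u)$ be the corresponding quantile of $\mu_t$.

The formulas \eqref{defE}--\eqref{defmc} keep their meaning for functions on $(0,1)$ in place of matrices. We replace $A$ by the quantile function of $\mu$, $\av\cdot$ by $\int_0^1$, $B$ by $\ind_{(0,v]}$ and $\gamma_p$ by $\gamma(u)$. This defines $\fm(u,v)$ and $\fc(u,v;u',v')$.

\begin{theorem}\label{field}
Let $t>0$ be fixed and let $\mu_A\to\mu$ weakly. Interpolate the map $(\frac pN,\frac qN)\mapsto T_p(P_q)$ bilinearly, with $T_0=T_N=0$. Then this random function converges in law, for the topology of locally uniform convergence on $\mathcal U\times[0,1]$, to a continuous Gaussian field with mean $\fm$ and covariance $\fc$.
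\end{theorem}

\section{Estimates on the subordination function}\label{sub}

Until Lemma \ref{centred}, $\mu$ is any probability measure, $g$ is the function $a\mapsto(a-\omega(z))^{-1}$, and $\av\cdot$ is the integral against $\mu$. We work on a vertical half-line $z=\lambda+i\eta$, $\eta>0$, and write
\[
y=\Im\omega,\qquad \kappa=\frac{\eta\,|\omega'|}{y},\qquad \Gamma=\sqrt{\kappa y}\;t\av{|g|^{5/2}} .
\]
Subtracting the equations for $\omega_1$ and $\omega_2$, we get
\begin{equation}\label{ident}
\Delta(z_1,z_2)=\frac{z_1-z_2}{\omega_1-\omega_2},\qquad t\av{|g|^2}=1-\frac\eta y,\qquad \frac1{\omega'}=1-t\av{g^2}.
\end{equation}
Hence $\Re\omega'\ge\frac12$ and $\kappa\le1$. Also $\Gamma\le\sqrt\kappa$, because $|g|\le1/y$. Since $\partial_\eta y=\Re\omega'\le y/\eta$, both $y$ and $\eta/y$ are nondecreasing in $\eta$.

We need one algebraic fact, valid for any measure and any point of imaginary part $y>0$ in place of $\omega$. From $g-\bar g=2iy|g|^2$ we obtain $2iyg^3=g^2-|g|^2-4y^2g^2|g|^2$. Therefore $D=\av{|g|^2-g^2}$ satisfies
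\begin{equation}\label{alg}
\Re D=2y^2\av{|g|^4},\qquad \big|y\av{g^3}-\tfrac i2D\big|\le\Re D .
\end{equation}

The third estimate in the next lemma is what allows us to sum over all scales without losing a logarithm.

\begin{lemma}\label{geom}
\begin{enumerate}
\item[(i)] $|\omega''|\le3|\omega'|^2/y$.
\item[(ii)] $\int_0^\eta|\omega'(\lambda+ir)|\,dr\le2y$. Moreover $|g_2|\le3|g_1|$ pointwise if $\eta_1\le\eta_2$.
\item[(iii)] $\int_0^\infty\Gamma\,d\eta/\eta\le C$.
\item[(iv)] Let $z_0\in\overline\HH$ with $y(z_0)>0$. If $z\in\overline\HH$ and $|z-z_0|\le y(z_0)/(20|\omega'(z_0)|)$, then $y(z)/y(z_0)$ and $|\omega'(z)/\omega'(z_0)|$ lie in $[\frac12,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\omega''=2t\av{g^3}\omega'^3$, and $2y|\av{g^3}|\le3|D|$ by \eqref{alg}. Since $1/\omega'=\eta/y+tD$ and $\Re D>0$, we also have $t|D|\le1/|\omega'|$.

(ii) The Schwarz--Pick lemma for $i\omega':\HH\to\HH$ gives $\eta|\omega''|\le\Re\omega'$. Integrating by parts,
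\[
\int_0^\eta|\omega'|\,dr\le\eta|\omega'|+\int_0^\eta r|\omega''|\,dr\le y+\int_0^\eta\Re\omega'\,dr\le2y .
\]
It follows that $|a-\omega_1|\le|a-\omega_2|+2y_2\le3|a-\omega_2|$.

(iii) Fix $\eta_0>0$ and $a\in\R$, and let $r=|a-\omega(\lambda+i\eta_0)|$. For $j\in\mathbb Z$, consider the interval $I_j=\{\eta\ge\eta_0:2^jr\le y<2^{j+1}r\}$. By (ii), $\int_{I_j}|\omega'|\,d\eta/y\le4$. By (i), $\log|\omega'|$ then varies by at most $12$ on $I_j$. So there is $c_j>0$ with $c_j\eta\le\kappa\le Cc_j\eta$ on $I_j$. As $\kappa\le1$, this gives $\int_{I_j}\sqrt\kappa\,d\eta/\eta\le C$.

On $I_j$ we have $|g(a)|\le\min(3/r,1/y)$, so $\sqrt y\,|g(a)|^{5/2}\le C2^{-|j|/2}r^{-2}$. Sum over $j$ and integrate against $t\mu(da)$:
\[
\int_{\eta_0}^\infty\Gamma\,\frac{d\eta}\eta\le Ct\av{|g(\lambda+i\eta_0)|^2}\le C .
\]
Now let $\eta_0\to0$.

(iv) At a real point where $y>0$ we have $1-t\av{g^2}=tD\ne0$. So $\omega$ continues analytically there, and (i) still holds. Follow the segment from $z_0$ to $z$. As long as both ratios lie in $[\frac12,2]$, the variation of $y$ is at most $y(z_0)/10$, and by (i) that of $\log|\omega'|$ is at most $12/20<\log2$. Hence the ratios never reach the ends of this interval.
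\end{proof}

\begin{lemma}\label{parts}
Let $f$ be real with $|f|\le1$, and let $\chi=t\av{g^2f}$. Let $\varphi$ be a complex $C^1$ function of $\eta$ with $|\Im\varphi|\le1$ and $|d\varphi/d\eta|\le|\omega'|/y$. Then $|\Im\int\chi\,d\varphi|\le C$ on every compact subinterval of $(0,\infty)$.
\end{lemma}

\begin{proof}
We have $|\chi|\le1$, $|d\chi/d\eta|\le2t\av{|g|^3}|\omega'|$ and $|\Im\chi|\le2ty\av{|g|^3}$. Also $t\av{|g|^3}|\omega'|\le\Gamma/\eta$. Write $\Im(\chi\,d\varphi)=\Re\chi\,d\Im\varphi+\Im\chi\,d\Re\varphi$ and integrate the first term by parts. Both terms are then bounded by Lemma \ref{geom}(iii).
\end{proof}

\begin{lemma}\label{lip}
For all probability measures $\mu,\nu$, we have $\sup|\Phi^\mu-\Phi^\nu|\le C\,d_K(\mu,\nu)$.
\end{lemma}

\begin{proof}
Let $\delta=d_K(\mu,\nu)$ and $f=\ind_{(-\infty,\alpha]}$. Here $\omega$, $g$ and $\av\cdot$ refer to the measure $\mu+\theta(\nu-\mu)$, $0\le\theta\le1$. Using principal logarithms, set
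\[
S_\alpha=\int_{(-\infty,\alpha]}\frac{d(\nu-\mu)}{a-\omega},\qquad
\varphi_\alpha=-\int_{(-\infty,\alpha]}\big(\log(a-\omega)-\log(a-i)\big)\,d(\nu-\mu).
\]
Then $d\varphi_\alpha=S_\alpha\omega'\,dz$. Integration by parts in $a$ gives $|S_\alpha|\le\pi\delta/y$ and $|\Im\varphi_\alpha|\le2\pi\delta$, also for $\alpha=\infty$. By the implicit function theorem, $\partial_\theta\omega=t\omega'S_\infty$. Hence
\[
\partial_\theta\av{gf}\,dz=(1-t\av{g^2})\,d\varphi_\alpha+t\av{g^2f}\,d\varphi_\infty .
\]
Lemma \ref{parts} gives $|\partial_\theta\int\Re\av{gf}\,d\eta|\le C\delta$ on every compact interval. Integrate over $\theta$, and conclude by \eqref{density} and \eqref{inversion}.
\end{proof}

We now return to $\mu=\mu_A$.

\begin{lemma}\label{centred}
Let $B$ be real symmetric and centred at $\lambda$, with $\|B\|\le2$. For $z_j=\lambda+i\eta_j$ with $0<\eta_1\le\eta_2$,
\begin{gather}
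|t\av{g_1\bar g_2B}|\le C\sqrt{\eta_2/y_2},\qquad |t\av{g^2B}|\le C|\omega'|^{-1/2},\label{small}\\
|\Sigma^{B,B}(z_1,\bar z_2)|\le C\,\Gamma(z_1)\,\eta_1^{-1/2}\eta_2^{-3/2}.\label{Sbound}
\end{gather}
Consequently $\iint_{(0,\infty)^2}|\Sigma^{B,B}(z_1,\bar z_2)|\,d\eta_1d\eta_2\le C$.
\end{lemma}

\begin{proof}
Put $\Delta=\Delta(z_1,\bar z_2)$. Lemma \ref{geom}(ii) gives $y_2\le|\omega_1-\bar\omega_2|\le4y_2$, so that
\[
\frac{\eta_2}{4y_2}\le|\Delta|\le\frac{2\eta_2}{y_2}.
\]
For the Euclidean norm $(t\av{|\cdot|^2})^{1/2}$, every $g(z)$ lies in the unit ball. Therefore
\[
t\av{|g_1-g_2|^2}\le2|\Delta|\le4\eta_2/y_2,\qquad t\av{|g-\bar g|^2}\le2/|\omega'| .
\]
The first bound extends to $\eta_1=0$. So $g_1$ and $g_2$ both lie within $C\sqrt{\eta_2/y_2}$ of $g(\lambda)$, and the centring gives the first half of \eqref{small}. The second half follows from the first, the bound on $g-\bar g$, and $\eta/y\le1/|\omega'|$. In particular,
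\begin{equation}\label{hatB}
t|b|+\|\hat B\|\le C|\omega'|^{1/2}\le C\sqrt{y/\eta}.
\end{equation}

By \eqref{ident}, $\av{g^2\hat B}=b$. Hence
\[
(\omega_1-\bar\omega_2)\av{g_1\bar g_2^{\,2}\hat B(\bar z_2)}=\av{g_1\bar g_2B}-\bar b_2\,\Delta ,
\]
and so $|t\av{g_1\bar g_2^{\,2}\hat B(\bar z_2)}|\le Cy_2^{-1}\sqrt{\eta_2/y_2}$. Use this bound in the second term of \eqref{defS}, and use \eqref{hatB} for the other occurrences of $\hat B$. Since $|g_2|\le1/y_2$, each of the two terms is at most
\[
C|\omega_1'|^{1/2}\,y_2^{1/2}\,\eta_2^{-3/2}\,t\av{|g_1|^2|g_2|}.
\]
Now $y_2^{1/2}|g_2|\le|g_2|^{1/2}\le\sqrt3\,|g_1|^{1/2}$ and $|\omega_1'|=\kappa_1y_1/\eta_1$, which gives \eqref{Sbound}. The last claim follows from Lemma \ref{geom}(iii), because exchanging $z_1$ and $z_2$ conjugates $\Sigma^{B,B}(z_1,\bar z_2)$.
\end{proof}

\section{Resolvent dynamics in finite dimension $N$}\label{dyn}

We follow the resolvent along the characteristics of the Burgers equation. This method goes back to \cite{pastur}, and was developed for local laws in \cite{HL,vSW}. For $z\notin\R$, set $\eta=|\Im z|$, $y=|\Im\omega|$, $v=y\av{|g|^2}=(y-\eta)/t$, and
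\[
R=(M(t)-z)^{-1},\qquad X^B=\Tr\,(R-g)B,\qquad X=X^I,\qquad \eps=\frac t{N\eta y}.
\]
Note that $N\eta v\le1/\eps$. On a vertical half-line $\eta\eps$ decreases, and $\eps$ goes from $\infty$ to $0$.

The characteristic ending at $(t,z)$ is $z_s=\omega(z)-s\,m(\omega(z))$, $0\le s\le t$. At $(s,z_s)$, the quantities $\omega,g,y,v$ do not depend on $s$, whereas
\[
\eta_s=\eta+(t-s)v,\qquad \omega_s'=\frac1{1-s\av{g^2}},\qquad \eps_s=\int_0^s\frac{dr}{N\eta_r^2}\le\eps .
\]
In differentials and time integrals, $R$, $X$ and $X^B$ are evaluated at $(s,z_s)$. At $s=0$ we have $R=g$, and It\^o's formula gives
\begin{equation}\label{ito}
dR=-R\,dH\,R+N^{-1}(XR^2+R^3)\,ds .
\end{equation}
The bracket of $\int\Tr(K\,dH)$ with its conjugate grows at rate at most $2\av{K^*K}$, with equality if $K$ is symmetric. Moments of stochastic integrals are bounded by the Burkholder--Davis--Gundy (BDG) and Minkowski inequalities.

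We begin with a local law free of logarithms. An estimate of this type was proved for $\beta$-ensembles in \cite{BMP}, by another method.

\begin{lemma}\label{local}
For all $t>0$ and $z\notin\R$, we have $X=O_k(1/\eta)$.
\end{lemma}

\begin{proof}
We may take $z\in\HH$. Let $\xi=\eta X$. For fixed $N,A,k$, let $\Xi=\sup_{t,z}\|\xi\|_k$, which is at most $2N$. Cauchy's formula gives $\|\eta^2\partial_zX\|_k\le4\Xi$.

Along a characteristic, put $D=\av{|R|^2-R^2}$ and $\zeta=\xi-i/2$. We have $\av{|R|^2}=v/\eta_s+\Im\xi/(N\eta_s^2)$. Use \eqref{ito}, and apply \eqref{alg} to the spectral measure of $M(s)$ at the point $z_s$. This gives
\[
d\zeta=d\mathcal N+(e-\zeta D)\,ds+\xi\,\Im\xi\,d\eps_s,\qquad |e|\le\Re D,\qquad d[\mathcal N,\bar{\mathcal N}]=\Re D\,ds,
\]
where $\mathcal N$ is a martingale. Thus the noise and the damping have the same rate. The drift of $W=\exp(|\zeta|^2/4)$ is at most
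\[
W\Big(\frac12-\frac{|\zeta|^2}8\Big)\Re D\,ds+W(1+|\xi|^3)\,d\eps_s ,
\]
and $W(\frac12-\frac{|\zeta|^2}8)\le C_0-W$ with $C_0=\frac32\exp(3)$.

We next replace the random rate $D$ by the deterministic rate $D^0_s=v/\eta_s-\omega_s'\av{g^2}$. The term $\omega_s'\av{g^2}$ is the derivative at $z_s$ of the Stieltjes transform of $\mu_s$, so $\Re D^0_s\ge0$. Moreover $D-D^0_s=(\Im\xi-\eta_s^2\partial_zX)/(N\eta_s^2)$. Let
\[
J_s=\int_0^s\big(1+|\xi|^3+|\eta_r^2\partial_zX|\big)\,d\eps_r .
\]
The drift of $W$ is at most $(C_0-W)\Re D_s^0\,ds+C_1W\,dJ_s$, with $C_1$ absolute. So the bounded process $\widetilde W=W\exp(-C_1J)$ has drift at most $(C_0-\widetilde W)\Re D^0_s\,ds$. Hence $\E\widetilde W_s\le C_0$ for all $s$. Since $|\zeta|^2=4\log\widetilde W+4C_1J$, we get
\begin{equation}\label{trunc}
\|\xi_s\ind_{\{J_s\le x\}}\|_n\le C_n\sqrt x\qquad(x\ge1,\ n\ge2).
\end{equation}

Suppose that $\eps\le1/x$. On the event $\{J_t>x\}$ we have $x=\int_0^t\ind_{\{J_s\le x\}}dJ_s\le U+U'$, where
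\[
U=\int_0^t(1+|\xi|^3)\ind_{\{J_s\le x\}}\,d\eps_s,\qquad U'=\int_0^t|\eta_s^2\partial_zX|\,d\eps_s .
\]
Here $\|U\|_n\le C_n\sqrt x$ by \eqref{trunc}, and $\|U'\|_k\le4\Xi/x$. Markov's inequality and \eqref{trunc} give
\begin{equation}\label{tail}
\PP(|\xi|>x)\le C_nx^{-n/2}+(8\Xi/x^2)^k .
\end{equation}

If $\eps>1/x$, let $z'$ be the point above $z$ where $\eps=1/x$. For real $u$,
\[
\eta\,\big|(u-z)^{-1}-(u-z')^{-1}\big|\le\eta'^2|u-z'|^{-2}.
\]
Together with $N\eta'v'\le x$, this gives $|\xi(z)|\le2|\xi(z')|+2x$. So in all cases $\PP(|\xi|>4x)$ is bounded by the right side of \eqref{tail}. Take $n=2k+2$ and integrate against $x^{k-1}dx$, bounding the probability by $1$ for $x\le1+\sqrt\Xi$. We obtain $\Xi^k\le C_k(1+\Xi^{k/2})$, and so $\Xi$ is bounded in terms of $k$ alone.
\end{proof}

We shall differentiate such estimates as follows. By Harnack's inequality, $\eps(z')\le6\eps(z)$ when $|z'-z|\le\eta/2$. Suppose that a random analytic function satisfies $f(z)=O_k(x/|\Im z|)$ on the discs of radii $\eta_j/2$ around $z_1$ and $z_2$. Then
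\begin{equation}\label{dd}
\frac{f(z_1)-f(z_2)}{z_1-z_2}=O_k\Big(\frac x{\eta_1\eta_2}\Big),\qquad f'(z_1)=O_k\Big(\frac x{\eta_1^2}\Big),\qquad f''(z_1)=O_k\Big(\frac x{\eta_1^3}\Big).
\end{equation}
The first bound is immediate if $|z_1-z_2|\ge\max(\eta_1,\eta_2)/4$. All other cases follow from Cauchy's formula.

\begin{lemma}\label{two}
Let $B,B'$ be complex symmetric matrices of norm at most $1$. If $\eps\le36$, then $X^B=O_k(1/\eta)$. If $\eps_1,\eps_2\le6$, then
\begin{equation}\label{twolaw}
\av{R_1BR_2B'}=\av{g_1Bg_2B'}+\frac{t\av{g_1g_2B}\av{g_1g_2B'}}{1-t\av{g_1g_2}}+O_k\Big(\frac1{N\eta_1\eta_2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $r_s=v/\eta_s+1/(N\eta_s^2)$. By Lemma \ref{local}, $\av{|R|^2}=O_k(r_s)$. Also
\begin{equation}\label{rint}
\int_0^tr_s\eta_s^{-j}\,ds\le(1+\eps)\eta^{-j}\qquad(j=1,2).
\end{equation}
By \eqref{ito}, $X^B$ has drift $O_k(r_s/\eta_s)$ and bracket rate $O_k(r_s/\eta_s^2)$. This proves the first claim.

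Put $e_s=1/(N\eta_{1,s}\eta_{2,s})$ and $\tilde r_s=r_{1,s}+r_{2,s}\ge e_s$. The first claim and \eqref{dd} give
\begin{equation}\label{RRB}
\av{R_1R_2B}=\frac{\av{g_1g_2B}}{1-s\av{g_1g_2}}+O_k(e_s).
\end{equation}
The drift of $\av{R_1BR_2B'}$ is
\begin{multline*}
\av{R_1R_2B}\av{R_1R_2B'}+\frac1N\av{R_1R_2BR_1R_2B'}\\
+\frac1N\av{(X_1R_1^2+R_1^3)BR_2B'}+\frac1N\av{R_1B(X_2R_2^2+R_2^3)B'} .
\end{multline*}
We have $\av{|R_1R_2|}=O_k(\tilde r_s)$, and the last three terms are $O_k(\tilde r_se_s)$. By \eqref{RRB}, the first term is
\[
\frac{\av{g_1g_2B}\av{g_1g_2B'}}{(1-s\av{g_1g_2})^2}+O_k(\tilde r_se_s).
\]
The bracket rate is $O_k(\tilde r_se_s^2)$. Integrating with \eqref{rint} gives \eqref{twolaw}.
\end{proof}

For real symmetric $B$, put $B_s=B+(t-s)\,b(z)I$ and
\[
\cM^B(z)=-\int_0^t\Tr(RB_sR\,dH).
\]
Since $|b|\le\|B\|v/\eta$, we have $\|B_s\|\le\|B\|\eta_s/\eta$. From now on, brackets are evaluated at time $t$.

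\begin{lemma}\label{mart}
Let $B,B'$ be real symmetric with norms at most $2$, and let $\eps,\eps_1,\eps_2\le1$. Then
\begin{align}
X^B(z)&=\cE^B(z)+\cM^B(z)+O_k(\eps/\eta),\label{decomp}\\
[\cM^B(z_1),\cM^{B'}(z_2)]&=\Sigma^{B,B'}(z_1,z_2)+O_k\big(\sqrt{\eps_1\eps_2}/(\eta_1\eta_2)\big).\label{bracket}
\end{align}
\end{lemma}

\begin{proof}
The process $\Tr(R-g)B_s$ goes from $0$ to $X^B(z)$. Its martingale part is $\cM^B$, and its drift is $X(\av{R^2B_s}-b)+\av{R^3B_s}$. The definition of $B_s$ ensures that $\omega_s'\av{g^2B_s}=b$. Apply Lemma \ref{two} and \eqref{dd} at time $s$, with $B_s$ frozen. Since $\omega_s''=2s\av{g^3}\omega_s'^3$, we find
\[
\av{R^2B_s}=b+O_k\Big(\frac{\|B_s\|}{N\eta_s^2}\Big),\qquad
\av{R^3B_s}=\omega_s'^2\av{g^3\hat B}+O_k\Big(\frac{\|B_s\|}{N\eta_s^3}\Big).
\]
As $\int_0^t\omega_s'^2\,ds=t\omega'$ and $\|B_s\|\le2\eta_s/\eta$, this proves \eqref{decomp}.

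The bracket in \eqref{bracket} equals $2\int_0^t\av{R_1R_2B_sR_1R_2B_s'}\,ds$. Here $B_s$ is built at $z_1$ and $B'_s$ at $z_2$; write $b,\hat B$ and $b',\hat B'$ for the corresponding quantities. By continuity we may assume $z_1\ne z_2$. The integrand is the divided difference, in both variables, of $\av{R(z)B_sR(z')B'_s}$. Insert \eqref{twolaw} at time $s$ and apply \eqref{dd} twice. The total error is $O_k$ of
\[
\frac1{\eta_1\eta_2}\int_0^t\frac{ds}{N\eta_{1,s}\eta_{2,s}}\le\frac{\sqrt{\eps_1\eps_2}}{\eta_1\eta_2}.
\]

To compute the main term, set for $i,j\in\{1,2\}$
\[
\Delta_{ij}=1-s\av{g_ig_j},\qquad\beta_{ij}=\av{g_ig_j\hat B}-b,\qquad\beta'_{ij}=\av{g_ig_j\hat B'}-b'.
\]
Since $B_s=\hat B-sbI$, we have $\av{g_ig_jB_s}=\beta_{ij}+b\Delta_{ij}$, and similarly for $B'_s$. The main term of \eqref{twolaw} at $(z_{i,s},z_{j,s})$ then becomes
\[
\av{g_i\hat Bg_j\hat B'}+s\,\beta_{ij}\beta_{ij}'/\Delta_{ij}-s\,bb' .
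\]
Now $\beta_{11}=\beta'_{22}=0$, and with $w=\omega_1-\omega_2$,
\[
\beta_{12}=-w\av{g_1^2g_2\hat B},\qquad\beta'_{12}=w\av{g_1g_2^2\hat B'},\qquad z_{1,s}-z_{2,s}=w\Delta_{12}.
\]
The double divided difference is therefore
\[
\frac{\av{g_1g_2\hat Bg_1g_2\hat B'}}{\Delta_{12}^2}+\frac{2s\av{g_1^2g_2\hat B}\av{g_1g_2^2\hat B'}}{\Delta_{12}^3}.
\]
Twice its integral over $[0,t]$ is \eqref{defS}.
\end{proof}

The last lemma controls the eigenvectors near the cut. Such quadratic forms were estimated through $\av{\Im R\,B\,\Im R\,B}$ in \cite{CES,CEHK}, and the benefit of centring exactly on the real axis was pointed out in \cite{EHR}. We need a version with no loss in $N$. Write $K_\eta(x)=\eta^2/((x-\lambda)^2+\eta^2)$.

\begin{lemma}\label{eth}
Let $B$ be real symmetric and centred at $\lambda$, with $\|B\|\le2$. If $\eps=\eps(\lambda+i\eta)\le1$, then
\[
\sum_iK_\eta(\lambda_i)^2\langle\psi_i|B|\psi_i\rangle^2=O_k\big(N\eta^2/t+\sqrt\eps\big).
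\]
\end{lemma}

\begin{proof}
Let $\Theta_s=\av{\Im R\,B\,\Im R\,B}\ge0$. The left side is at most $N\eta^2\Theta_t$. Since $|t\av{g^2}|\le1$,
\[
|1-s\av{g^2}|\ge\max\Big(1-\frac st,\ \frac1{2|\omega'|}\Big),\qquad 1-s\av{|g|^2}\ge\max\Big(1-\frac st,\ \frac\eta y\Big).
\]
With these bounds, \eqref{small}, \eqref{twolaw} and \eqref{RRB} give
\begin{equation}\label{apriori}
\Theta_s=O_k\Big(\frac1t+\frac1{N\eta^2}\Big),\qquad
\int_0^t\big(\av{|R|^2B}^2+|\av{R^2B}|^2\big)ds=O_k\Big(\frac1t+\frac\eps{N\eta^2}\Big).
\end{equation}

We improve the first estimate by one more use of \eqref{ito}. Work in an eigenbasis of $M(s)$, where $R$ is diagonal with entries $R_{ii}$. The martingale part of $d\,\Im R$ has entries $-k_{ij}\,dH_{ij}$, where $k_{ij}=\Im(R_{ii}R_{jj})$ satisfies $k_{ij}^2\le\Im R_{ii}\,\Im R_{jj}/\eta_s^2$. The second order term in $d\Theta$ has rate
\[
\frac1{N^2}\sum_{i,j}k_{ij}^2(B_{ii}B_{jj}+B_{ij}^2)\le\frac12\big(\av{|R|^2B}^2+|\av{R^2B}|^2\big)+\frac{\Theta}{N\eta_s^2}.
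\]
Since $|R|^2=\Im R/\eta_s$ and $B\,\Im R\,B\ge0$, the remaining drift is at most $2(1+\eta_s|X|)\Theta\,d\eps_s$. Finally, the bracket rate of $\Theta$ is
\[
\frac8{N^3}\sum_{i,j}k_{ij}^2(B\,\Im R\,B)_{ij}^2\le\frac8{N^3\eta_s^2}\Tr\big((\Im R)^{1/2}B(\Im R)^{1/2}\big)^4\le\frac{8\Theta^2}{N\eta_s^2}.
\]
Since $\Theta_0\le4/t$, \eqref{apriori} now gives $\Theta_t=O_k(1/t+\sqrt\eps/(N\eta^2))$.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{mean}}\label{proof}

Throughout, $B$ is real symmetric with $\|B\|\le2$, and $S^B(\lambda)=\Tr(\Pi_\lambda-F_\lambda)B$. Let $z_*=\lambda+i\eta_*$ be the point above $\lambda$ where $\eps=1$, and let $\kappa_*=\kappa(z_*)$. We write $\eps(h)$ for $\eps(\lambda+ih)$.

\medskip\noindent\emph{Step 1: a cut at fixed energy.} For $h\ge\eta_*$, set
\[
Z_h^B=-\frac1\pi\Re\int_h^\infty\cM^B(\lambda+i\eta)\,d\eta .
\]
Since $\|RB_sR\|\le2/\eta^2$, the stochastic Fubini theorem shows that $Z_h^B$ is the terminal value of a centred continuous martingale. As $\eta\eps$ decreases,
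\[
\int_h^\infty\eps\,\frac{d\eta}\eta\le\eps(h),\qquad\int_h^\infty\sqrt\eps\,\frac{d\eta}\eta\le2\sqrt{\eps(h)} .
\]
For two such martingales, attached to $(\lambda,h,B)$ and $(\lambda',h',B')$, \eqref{bracket} therefore gives
\begin{equation}\label{ZZ}
[Z,Z']=\frac1{4\pi^2}\iint_{|\eta|\ge h,\,|\eta'|\ge h'}\Sigma^{B,B'}(\lambda+i\eta,\lambda'+i\eta')\,d\eta\,d\eta'+O_k\Big(\sqrt{\eps(\lambda+ih)\,\eps(\lambda'+ih')}\Big).
\end{equation}

Almost surely $\lambda$ is not an eigenvalue of $M(t)$, so \eqref{inversion} gives $S^B=-\frac1\pi\int_0^\infty\Re X^B\,d\eta$. For $\eta\ge h$ we use \eqref{decomp}. For $\eta<h$ we add and subtract $X^B(\lambda+ih)$. With $u=x-\lambda$,
\[
\Big|\int_0^h\Re\Big(\frac1{u-i\eta}-\frac1{u-ih}\Big)d\eta\Big|=\Big|\arctan\frac hu-\frac{hu}{u^2+h^2}\Big|\le CK_h(x)^{3/2}.
\]
We apply this to the eigenvalues, and use $\partial_z\av{gB}=b$ for the deterministic part. The result is
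\begin{equation}\label{cut}
S^B(\lambda)=-\frac1\pi\Re\int_h^\infty\cE^B\,d\eta+Z_h^B+O_k(\eps(h))+\mathcal R,
\end{equation}
where
\begin{equation}\label{rem}
|\mathcal R|\le h|X^B(\lambda+ih)|+C\sum_iK_h(\lambda_i)^{3/2}|\langle\psi_i|B|\psi_i\rangle|+N\int_0^h\eta\,|b|\,d\eta .
\end{equation}
By Lemma \ref{local}, we also have
\begin{equation}\label{sumK}
\sum_iK_h(\lambda_i)=h\,\Im\Tr R(\lambda+ih)\le1/\eps(h)+O_k(1).
\end{equation}

Let $\chi=t\av{g^2B}$. Up to a factor $2$ it has the form required in Lemma \ref{parts}, with $f(a)$ the normalized trace of $B$ on the eigenspace of $a$. Differentiating, we check that
\[
\cE^B\,dz=\tfrac12\,d\chi+\tfrac12\,\chi\,d\log\omega' .
\]
Since $|\Im\log\omega'|\le\pi/2$, Lemmas \ref{geom}(i) and \ref{parts} give, for all $h>0$,
\begin{equation}\label{Ebound}
\Big|\Re\int_h^\infty\cE^B\,d\eta\Big|\le C,\qquad|\cE^B|\le C\kappa/\eta .
\end{equation}

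Now take $h=\eta_*$. The first two terms of \eqref{rem} are $O_k(1)$, by Lemma \ref{two} and \eqref{sumK}. Since $t|b|\le2|\omega'|$, Lemma \ref{geom}(ii) bounds the third by $4/\eps(h)=4$. Hence
\begin{equation}\label{SZ}
S^B(\lambda)=Z^B_{\eta_*}+O_k(1).
\end{equation}
Take expectations and let $B$ be the sign of $\E\,\Pi_\lambda-F_\lambda$. This gives the trace norm bound of Theorem \ref{mean}. The choice $B=\ind_{(-\infty,\alpha]}(A)$ gives $|\Phi_N-\Phi^{\mu_A}|\le C/N$, and Lemma \ref{lip} completes the proof of Theorem \ref{mean}.

\medskip\noindent\emph{Step 2: the size of the martingale.} If $B$ is centred at $\lambda$, then \eqref{ZZ}, Lemma \ref{centred} and BDG give
\begin{equation}\label{Zc}
Z_h^B=O_k(1)\qquad(h\ge\eta_*).
\end{equation}
For $B=I$ we have $\hat B=\omega'I$, and differentiation shows that $\Sigma^{I,I}=-2\,\partial_{z_1}\partial_{z_2}\log\Delta$. Here $\Re\Delta>0$, and $\Delta\to1$ when either imaginary part tends to infinity. For $Z=Z'=Z^I_{\eta_*}$, the main term of \eqref{ZZ} is thus
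\[
\pi^{-2}\big(\log|\Delta(z_*,z_*)|-\log\Delta(z_*,\bar z_*)\big).
\]
By \eqref{ident} and \eqref{SZ}, we conclude that
\begin{equation}\label{count}
[Z^I_{\eta_*},Z^I_{\eta_*}]=\pi^{-2}\log(1/\kappa_*)+O_k(1),\qquad S^I(\lambda)=O_k\big(1+\sqrt{\log(1/\kappa_*)}\big).
\end{equation}

From now on $\lambda=\gamma_p$ and $\vartheta=\vartheta(\lambda)$, and we replace $B$ by $B^{(p)}$. Then
\begin{equation}\label{TS}
T_p(B)=S^B(\lambda)+\Tr(Q_p-\Pi_\lambda)B .
\end{equation}
Up to a sign, $Q_p-\Pi_\lambda$ is a spectral projection of $M(t)$ of rank $|S^I(\lambda)|$. Let $\vartheta_0>0$ be a small absolute constant.

\medskip\noindent\emph{Step 3: the case $\vartheta>\vartheta_0$.} Since $\eps(z_*)=1$, we have $\kappa_*=t|\omega'(z_*)|/(Ny(z_*)^2)$. If $\kappa_*\le1/20$, then Lemma \ref{geom}(iv) applies with $z_0=z_*$ and $z=\lambda$, and gives $\vartheta\le8\pi^2\kappa_*$. So $\kappa_*\ge c$ in any case, and $S^I(\lambda)=O_k(1)$ by \eqref{count}. Now \eqref{SZ}, \eqref{Zc} and \eqref{TS} give $T_p(B)=O_k(1)$.

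\medskip\noindent\emph{Step 4: the case $\vartheta\le\vartheta_0$.} Let $y_0=\pi t\rho_t(\lambda)$, and let $\ell=t/(Ny_0)$ be the local level spacing. Then $\ell|\omega'(\lambda)|/y_0=\vartheta/\pi^2$, and so $N\ell^2/t=\ell/y_0\le\vartheta$. By Lemma \ref{geom}(iv), the following hold up to absolute factors on the half-disc $|z-\lambda|\le\ell/(3\vartheta)$:
\begin{equation}\label{bulk}
y\asymp y_0,\qquad\eps\asymp\ell/\eta,\qquad\kappa\asymp\vartheta\eta/\ell,\qquad N\rho_t\asymp1/\ell .
\end{equation}
We use the two scales $h=\vartheta^{-1/10}\ell$ and $h_1=\vartheta^{-2/5}\ell$. Lemma \ref{eth} gives
\begin{equation}\label{ethused}
\sum_iK_{h_1}(\lambda_i)^2\langle\psi_i|B|\psi_i\rangle^2=O_k(\vartheta^{1/5}).
\end{equation}

Consider first the last term of \eqref{TS}. By \eqref{bulk}, $\kappa_*\asymp\vartheta$ at each of the points $\lambda$ and $\lambda\pm h_1$. So $S^I=O_k(\sqrt{\log(1/\vartheta)})$ at these points. Each of the two intervals between them has mass at least $c\vartheta^{-2/5}$ for $N\mu_t$. By Markov's inequality, the event
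\[
\Tr\Pi_{\lambda-h_1}\le p\le\Tr\Pi_{\lambda+h_1}
\]
therefore fails with probability at most $C_n\vartheta^n$, for every $n$. On this event, $Q_p-\Pi_\lambda$ only involves eigenvalues within $h_1$ of $\lambda$, and we apply the Cauchy--Schwarz inequality with \eqref{ethused}. On its complement we use the bound $2|S^I(\lambda)|$. This gives
\[
\Tr(Q_p-\Pi_\lambda)B=O_k\big(\vartheta^{1/10}\log^{1/4}(1/\vartheta)\big).
\]

Next we bound the three terms of \eqref{rem}. At $\lambda+ih$ we have $\eps\asymp\vartheta^{1/10}$ and $\kappa\asymp\vartheta^{9/10}$.
\begin{itemize}
\item By Lemma \ref{mart}, \eqref{Ebound}, \eqref{Sbound} and $\Gamma\le\sqrt\kappa$, the first term is $O_k(\kappa^{1/4}+\sqrt\eps)=O_k(\vartheta^{1/20})$.
\item By Cauchy--Schwarz, \eqref{sumK}, $K_h\le K_{h_1}$ and \eqref{ethused}, the second is $O_k(\vartheta^{-1/20}\vartheta^{1/10})$.
\item By \eqref{hatB}, the third is at most $CNt^{-1}y_0^{1/2}h^{3/2}=C(h/\ell)^{3/2}(\ell/y_0)^{1/2}\le C\vartheta^{7/20}$.
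\end{itemize}
Finally, $\int_0^h|\cE^B|\,d\eta\le C\vartheta^{9/10}$ by \eqref{Ebound} and \eqref{bulk}. Altogether,
\begin{equation}\label{final}
T_p(B)=\fm_p(B)+Z_h^B+O_k(\vartheta^{1/20}).
\end{equation}
With \eqref{Ebound} and \eqref{Zc}, this completes the proof of Theorem \ref{main}(a).

\medskip\noindent\emph{Step 5: the Gaussian approximation.} Suppose that $\rho_t(\lambda)>0$. Then $\kappa=O(\eta)$ as $\eta\to0$, and $\cE^B=O(\eta^{-3})$ as $\eta\to\infty$. By \eqref{Ebound}, the integral $\fm_p(B)$ converges absolutely and $|\fm_p(B)|\le C$.

To treat $\fc$, we write $\Sigma$ as a scalar product. Let $\mathcal S$ be the space of real symmetric matrices with the scalar product $\av{BB'}$. Let $(\cdot,\cdot)$ be the bilinear extension of the scalar product of $\bigoplus_{n\ge1}\mathcal S^{\otimes n}$ to the complexified space. Set
\[
\Psi^B(z)=\bigoplus_{n\ge1}\sqrt{\frac{2t^n}n}\ \sum_{j=1}^ng^{\otimes(j-1)}\otimes g\hat Bg\otimes g^{\otimes(n-j)} .
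\]
This converges because $t\av{|g|^2}<1$. Summing a geometric series and its derivative gives
\[
(\Psi^B(z_1),\Psi^{B'}(z_2))=\Sigma^{B,B'}(z_1,z_2).
\]
By \eqref{Sbound}, $\|\Psi^B\|\le C\kappa^{1/4}/\eta$, and $\|\Psi^B\|=O(\eta^{-2})$ at infinity. Hence
\[
V_p(B)=\frac1{2\pi}\int_\R\Psi^{B^{(p)}}(\gamma_p+i\eta)\,d\eta
\]
is an absolutely convergent integral, and defines a real vector. It follows that $\fc_{p,p'}(B,B')$ converges absolutely and equals $(V_p(B),V_{p'}(B'))$. By Lemma \ref{centred}, $\|V_p(B)\|\le C$.

Let now $\vartheta=\max_j\vartheta(\gamma_{p_j})$. If $\vartheta>\vartheta_0$, then (b) follows from (a) and these bounds. Otherwise, apply \eqref{final} to each pair $(p_j,B_j)$ with its own scale $h$, and call $Z$ the sum of the martingales. By \eqref{bulk}, the part $|\eta|<h$ of each integral $V_{p_j}(B_j)$ has norm at most $C\vartheta^{9/40}$. So \eqref{ZZ} gives
\[
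[Z,Z]=\sigma^2+O_k(L^2\vartheta^{1/10}),\qquad\sigma^2=\sum_{j,l}\fc_{p_j,p_l}(B_j,B_l).
\]
By the Dambis--Dubins--Schwarz theorem, $Z=\beta_{[Z,Z]}$ for a Brownian motion $\beta$ on an extended space, and $[Z,Z]$ is a stopping time of the time-changed filtration. The difference $Z-\beta_{\sigma^2}$ is a stochastic integral with bracket $|[Z,Z]-\sigma^2|$. By BDG it is $O_k(L\vartheta^{1/20})$. We take $\mathcal G=\sum_j\fm_{p_j}(B_j)+\beta_{\sigma^2}$, and Theorem \ref{main} is proved. \qed

\section{The limiting field and particular cases}\label{limit}

\begin{proof}[Proof of Theorem \ref{field}]
In this proof, objects attached to $\mu_A$ carry an index $N$. Fix a compact interval $\mathcal I\subset\{\rho_t>0\}$. Constants may depend on $\mu$, $t$ and $\mathcal I$. We identify matrices that are diagonal in the basis $(\phi_j)$ with step functions on $(0,1)$. Then $A$ is the quantile function of $\mu_A$, which converges almost everywhere to that of $\mu$.

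We have $m_N\to m$ locally uniformly on $\HH$. For $z$ in a compact subset of $\HH\cup\mathcal I$, the point $\omega(z)$ stays in a compact subset of $\HH$, and it is a simple root of $w-tm(w)=z$. By Rouch\'e's theorem and the uniqueness in Proposition \ref{biane}, $\omega_N\to\omega$ locally uniformly on $\HH$ and on the half-strip $\mathcal I+i[0,\infty)$. By \eqref{ident}, the same holds for $\omega_N'$. Thus $\gamma_p\to\gamma(u)$ when $p/N\to u\in\mathcal U$.

For large $N$ we then have $y_N\ge c(1+\eta)$ and $|\omega_N'|\le C$ on the half-strip, and $\vartheta_N\le C/N$ on $\mathcal I$. For $\gamma_p\in\mathcal I$ and $B=P_q^{(p)}$, it follows that
\begin{equation}\label{dom}
|\cE^B(\gamma_p+i\eta)|\le C(1+\eta)^{-3},\qquad\|\Psi^B(\gamma_p+i\eta)\|\le C\min(\eta^{-3/4},\eta^{-2}).
\end{equation}
By dominated convergence, the means and covariances \eqref{defmc} tend to $\fm$ and $\fc$. Theorem \ref{main}(b) now gives the convergence of finite dimensional distributions.

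For tightness, take distinct pairs $(p,q)$ and $(p',q')$ with $\gamma_p,\gamma_{p'}\in\mathcal I$. Let $\delta=(|p-p'|+|q-q'|)/N\ge1/N$. Then $|\gamma_p-\gamma_{p'}|\le C\delta$. The functions $\omega_N$ and $\omega_N'$ are uniformly Lipschitz on the half-strip, by Lemma \ref{geom}(i). So, at a given height $\eta$, passing from one pair to the other changes $\cE^B$ by at most $C\sqrt\delta$. It changes $g$ and $g\hat Bg$ by at most $C\sqrt\delta$ in $L^2(0,1)$.

Since $t\av{|g|^2}\le1-c\min(\eta,1)$, the $n$-th component of $\Psi^B$ changes by at most $Cn^2(1-c\min(\eta,1))^{n/2}\sqrt\delta$. So $\Psi^B$ changes by at most $C(1+\eta^{-3})\sqrt\delta$. We use these bounds for $\delta^{1/8}\le\eta\le\delta^{-1/8}$, and \eqref{dom} elsewhere. This gives
\[
|\fm_p(P_q)-\fm_{p'}(P_{q'})|+\|V_p(P_q)-V_{p'}(P_{q'})\|\le C\delta^{1/32}.
\]
Apply Theorem \ref{main}(b) to $(p,P_q)$ and $(p',-P_{q'})$. For every $k$ we obtain
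\[
\|T_p(P_q)-T_{p'}(P_{q'})\|_k\le C_k(\delta^{1/32}+N^{-1/20})\le2C_k\,\delta^{1/32}.
\]
This H\"older bound passes to the interpolation. A compact subset of $\mathcal U$ needs only finitely many intervals $\mathcal I$. Kolmogorov's criterion therefore gives tightness and the continuity of the limit.
\end{proof}

\noindent\emph{Vanishing initial matrix.} If $A=0$, then $g$ is a scalar, equal to the Stieltjes transform of the semicircle law $\mu_t$. Centred matrices are traceless, so $b=0$, $\cE^B=0$ and
\[
\Sigma^{B,B'}(z_1,z_2)=2\av{BB'}\Big(\frac{g_1-g_2}{z_1-z_2}-g_1g_2\Big).
\]
The last factor is the covariance of $(x-z_1)^{-1}$ and $(x-z_2)^{-1}$ under $\mu_t$. Integrating as in \eqref{inversion}, we find $\fm=0$ and
\[
\fc(u,v;u',v')=2\,(\min(u,u')-uu')\,(\min(v,v')-vv').
\]
This is the bivariate Brownian bridge of \cite{DR}.

\medskip\noindent\emph{Regular initial spectrum at fixed time.} Under Hypothesis \ref{hyp} the limiting field is not degenerate. Fix $u\in\mathcal U$ and $\lambda=\gamma(u)$. The variance at $(u,v)$ is the squared norm of the vector $V$ of Step 5, formed for the limit $\mu_0$. The first component of $V$ is the function
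\[
x\mapsto\sqrt{2t}\,f(a(x))\ind_{\{x\le v\}}+\tilde f(a(x)),\qquad f(a)=\frac1\pi\Re\int_0^\infty\frac{d\eta}{(a-\omega(\lambda+i\eta))^2},
\]
where $\tilde f$ is continuous and $f$ is real analytic.

Let $\nu_a$ be the probability measure with Stieltjes transform $(a-\omega(z))^{-1}$. By \eqref{inversion}, $f(a)=\partial_a\nu_a(-\infty,\lambda]$. Since $|\omega(z)-z|\le\sqrt t$, the measures $\nu_a$ recentred at $a$ form a tight family. So $\nu_a(-\infty,\lambda]$ is not constant in $a$, and $f$ has isolated zeros. If $0<v<1$ and $f(a(v))\neq0$, the function above has a jump at $v$. Hence $\fc(u,v;u,v)>0$ for all but countably many $v$.

\medskip\noindent\emph{The semi-perturbative regime.} Keep Hypothesis \ref{hyp}, and let $t\to0$ with $Nt\to\infty$. Suppose that $p/N\to u\in(0,1)$, and that $E=a(u)$ satisfies $\rho_0(E)>0$. Since $|\omega(z)-z|\le\sqrt t$, both $\gamma_p$ and $\omega(\gamma_p)$ tend to $E$.

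The Stieltjes transform $m$ of $\mu_A$ differs from that of $\mu_0$ by at most $\pi/(N\Im w)$. So for every fixed $c>0$, we have $\Im m(w)\to\pi\rho_0(E)$ when $w\to E$ with $\Im w\ge ct$. The quantity $t\av{|A-w|^{-2}}=t\,\Im m(w)/\Im w$ decreases with $\Im w$, and it is at most $1$ at $w=\omega(\gamma_p)$. Hence $\Im\omega(\gamma_p)\ge\pi\rho_0(E)t/2$ for large $N$, and $\rho_t(\gamma_p)\to\rho_0(E)$. The gradient estimate for the harmonic function $\Im m$ gives $t\,m'(\omega(\gamma_p))\to0$, that is, $\omega'(\gamma_p)\to1$. Therefore
\[
\vartheta(\gamma_p)\sim\frac1{Nt\,\rho_0(E)^2}.
\]
In this setting the error in Theorem \ref{main}(b) vanishes as soon as $Nt\to\infty$, however slowly.

\section{Eigenspace stability}\label{stab}

The last section of \cite{AB} compares an initial eigenspace with a perturbed one through the singular values $s_l$ of their overlap matrix. Take the spaces spanned by the $\phi_j$ with $q<j\le q'$ and by the $\psi_i$ with $p<i\le p'$, where $1\le p<p'<N$. With $B=P_{q'}-P_q$,
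\[
\sum_ls_l^2=\sum_{q<j\le q'}\int_{\gamma_p}^{\gamma_{p'}}\frac{t\,\rho_t(x)\,dx}{|a_j-\omega(x)|^2}+T_{p'}(B)-T_p(B).
\]
By Theorem \ref{main}(a), the explicit term gives $\sum_ls_l^2$ up to $O_k(1)$. This holds for all $A$ and $t$, and requires no margin between the two spectral windows. By Theorem \ref{main}(b), the remainder is nearly Gaussian when $\vartheta(\gamma_p)$ and $\vartheta(\gamma_{p'})$ are small.

The statistic $\sum_l\log s_l$ considered in \cite{AB} depends on the whole distribution of the singular values. Our results do not determine it in the non-perturbative regime. They also leave open the law of $T_p(B)$ exactly at an edge or a cusp, where we have only shown that it is tight.

\end{document}
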